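# Worst-case rates of the Heavy-Ball method with quadratic growth: the role of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Aujol, Dossal and Rondepierre proved that the Heavy Ball ODE converges exponentially on convex functions with a unique minimizer and quadratic growth of constant $\mu$. Their exponent is a root of a cubic and equals $(2-\sqrt2)\sqrt\mu$ for the best friction $\alpha$. We determine how far it can be improved, the worst case being taken over all initial positions and velocities. For every friction, their exponent is the best one valid in all dimensions, but it is optimal in no fixed dimension. On $\mathbb R^n$ the worst-case exponent exceeds it by $\sqrt\mu\,e^{-\Theta(n)}$, with constants depending on $\alpha/\sqrt\mu$. Already in the plane, no constant friction guarantees more than $0.63\sqrt\mu$. The same $e^{-\Theta(n)}$ law holds for the leading constant of their discrete scheme, on composite problems with a unique minimizer, in the ill-conditioned limit.

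**Key-words** Heavy Ball method, quadratic growth, Łojasiewicz property, lower bounds, Lyapunov function, dimension.

## 1 Introduction

We study the minimization of a convex function $F$ on $\mathbb R^n$, with minimum $F^*$ attained on a set $X^*$, under the growth condition
$$F(x)-F^*\geqslant \frac\mu2\, d(x,X^*)^2\qquad\text{for all }x. \tag{$\mathcal G^2_\mu$}$$
For convex functions this is a Łojasiewicz property with exponent $\frac12$. Polyak's Heavy Ball system [11] with friction $\alpha>0$ is
$$\ddot x(t)+\alpha\dot x(t)+\nabla F(x(t))=0. \tag{1}$$
Aujol, Dossal and Rondepierre [4, Theorem 1] showed that if the minimizer is unique, then $F(x(t))-F^*=\mathcal O(e^{-\delta t})$, where $\delta$ is the unique root in $(0,\frac{2\alpha}3)$ of
$$\delta^3-3\alpha\delta^2+(3\mu+2\alpha^2)\delta-2\mu\alpha=0. \tag{2}$$
The largest value of $\delta$ is $(2-\sqrt2)\sqrt\mu$, obtained for $\alpha=(2-\frac{\sqrt2}2)\sqrt\mu$. They also gave an algorithm with the same leading constant.

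One might expect a substantial improvement. The proof for the ODE uses convexity only between $x(t)$ and the minimizer, and the optimality result in [4] concerns the larger exponent $\frac{2\alpha}3$. Under strong convexity the best exponent is $\sqrt{2\mu}$ [3], more than twice as large.

Our contributions are the following. Constants depend on $\alpha/\sqrt\mu$ and, as in [4], the initial velocity is arbitrary.

1. In each dimension $n$ the exponent $\delta$ can be increased by $e^{-Cn}\sqrt\mu$, uniformly over $C^1$ convex functions satisfying $\mathcal G^2_\mu$. The minimizer need not be unique (Theorem 1).
2. It cannot be increased by more than $Ce^{-cn}\sqrt\mu$ (Theorem 2). If the gradient is $L$-Lipschitz, the possible gain has exact order $\sqrt\mu\,\mu/L$ once $n$ exceeds a multiple of $\log(L/\mu)$.
3. Both dimensional bounds hold for the scheme of [4] on composite functions with a unique minimizer, for small $\mu/L$ and up to an error $\mathcal O(\mu/L)$ in the rate per iteration (Theorems 3 and 4).

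The closest earlier results are these. Under quadratic growth, restarted acceleration gives the constant $1/e$ [7]. Fast exponential decay without uniqueness is proved in [2], for (1) and for V-FISTA. We borrow from [2] the use of the projection onto $X^*$ in the energy. None of these bounds depends on the dimension.

Our examples are orthogonal sums of spirals, realized by convex interpolation [13]. This device was used for cycles by Goujaud, Taylor and Dieuleveut [6], and for exact rates on strongly convex functions by Pasechnyuk-Vilensky and Takáč [8, 9] and Pokutta and Stellato [10]. In [10] the worst case is attained in finite dimension. For the strongly convex flow, [9] approaches the worst case by finite sums of spirals and shows that a single spiral can fail to do so.

Two ingredients are new here, to our knowledge. One is a choice of frequencies that reaches the root of (2) with an exponentially small error. The other is an obstruction that applies to every trajectory in $\mathbb R^n$.

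Section 2 fixes the notation. Sections 3 and 4 state the results for the ODE and for the scheme. Section 5 contains the proofs.

## 2 Preliminaries: normalization and worst-case exponents

Replacing $F$ by $F/\mu$ and $x(t)$ by $x(t/\sqrt\mu)$ divides the friction and all exponents by $\sqrt\mu$. **From now on $\mu=1$.** We write $\kappa=\mu/L=1/L$ and
$$a=\frac\delta2,\qquad \lambda=\alpha-a,\qquad w=\frac{\lambda}{\lambda-\delta}.$$
Since $\delta<\frac{2\alpha}3$, we have $\lambda>\delta$ and $w>1$. Equation (2) is equivalent to each of the identities
$$\delta\lambda(\alpha-\delta)=\lambda-\delta,\qquad a\lambda(1+w)=1. \tag{3}$$
In particular $a\lambda<\frac12$. The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change from line to line.

**Definition 1.** For $\kappa\in[0,1]$, let $\mathcal F_n(\kappa)$ be the set of $C^1$ convex functions on $\mathbb R^n$ that have a minimizer, satisfy $\mathcal G^2_1$, and have a $\frac1\kappa$-Lipschitz gradient. The last requirement is dropped when $\kappa=0$. The *worst-case exponent* is
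$$\Delta_n(\alpha,\kappa)=\inf\ \liminf_{t\to\infty}\,-\frac1t\log\big(F(x(t))-F^*\big),$$
where the infimum is over $F\in\mathcal F_n(\kappa)$ and all solutions of (1) on $[0,\infty)$.

The function $\frac12\|x\|^2$ shows that
$$\Delta_n(\alpha,\kappa)\leqslant\alpha\ \text{ for all }\alpha,\qquad \Delta_n(\alpha,\kappa)\leqslant\alpha-\sqrt{\alpha^2-4}<0.54\ \text{ for }\alpha\geqslant4. \tag{4}$$

## 3 The Heavy Ball dynamical system

Table 1 compares the exponents obtained with the best constant friction.

| Class | Reference | Exponent of $F(x(t))-F^*$ |
|---|---|---|
| Strongly convex | [3, 9] | $\sqrt2$ |
| Convex, $\mathcal G^2_1$, unique minimizer | [4] | at least $2-\sqrt2\approx0.586$ |
| Convex, $\mathcal G^2_1$, on $\mathbb R^2$ | Proposition 1 | at most $0.63$ |
| Convex, $\mathcal G^2_1$, on $\mathbb R^n$ | Corollary 1 | $2-\sqrt2+e^{-\Theta(n)}$ |

*Table 1: Worst-case exponents for (1), with $\mu=1$.*

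### 3.1 Improved rates in finite dimension

**Theorem 1.** *Let $\alpha>0$. There are $c,C>0$ such that for all $n\geqslant1$, $\kappa\in[0,1]$ and $F\in\mathcal F_n(\kappa)$, every solution of (1) satisfies*
$$\forall t\geqslant0,\qquad F(x(t))-F^*\leqslant CM_0\exp\Big(-\big[\delta+c(\kappa+e^{-Cn})\big]t\Big),$$
*where $M_0=F(x(0))-F^*+\frac12\|\dot x(0)\|^2$.*

The idea is that if the Lyapunov inequality of [4] is almost an equality on $[0,T]$, then convexity forces positions at distant times to make almost right or obtuse angles at the minimizer. This requires a dimension of order $T$.

The proof uses the growth condition only at the points $x(t)$. The improved exponent therefore also holds under the local condition of [4], once the trajectory stays where that condition applies.

### 3.2 Optimality of the decays

**Theorem 2.** *Let $\alpha>0$. There are $c,C>0$ such that for all $n\geqslant1$ and $\kappa\in[0,1]$,*
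$$\Delta_n(\alpha,\kappa)\leqslant\delta+C(\kappa+e^{-cn}).$$
*The bound is witnessed by a function with a unique minimizer and a Lipschitz gradient. The constants can be chosen uniformly for $\alpha$ in a compact subset of $(0,\infty)$.*

Thus $\inf_n\Delta_n(\alpha,0)=\delta$ for every $\alpha$, and no $n$ attains the infimum. Tuning the friction to the dimension does not change this.

**Corollary 1.** *There are absolute constants $c,C>0$ such that for all $n\geqslant1$,*
$$ce^{-Cn}\leqslant\sup_{\alpha>0}\Delta_n(\alpha,0)-(2-\sqrt2)\leqslant Ce^{-cn}.$$

The possible gain is already below 8% in the plane. In infinite dimension the exponent $\delta$ is attained, at least by a nonsmooth function.

**Proposition 1.** *For every $\alpha>0$ there is $\kappa>0$ such that $\Delta_2(\alpha,\kappa)\leqslant0.63$.*

**Proposition 2.** *For every $\alpha>0$ there are a continuous convex function $G$ on an infinite-dimensional Hilbert space, with $G(0)=0$ and $G\geqslant\frac12\|\cdot\|^2$, and a smooth solution of $0\in\ddot x+\alpha\dot x+\partial G(x)$ such that $G(x(t))=\frac12e^{-\delta t}$ for all $t\geqslant0$.*

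**Remark 1.** Our spiral examples start with a nonzero velocity, and we claim no lower bound for trajectories started from rest. We also do not determine the constant in the exponent $\Theta(n)$.

## 4 Optimization scheme

Let $F=F_1+F_2$, where $F_1$ is convex with an $L$-Lipschitz gradient and $F_2$ is convex, proper and lower semicontinuous. Set $s=1/\sqrt L=\sqrt\kappa$. With $\mu=1$, the scheme of [4, (41) and (54)] reads
$$\begin{cases}
x_{k+\frac12}=x_k+sv_k,\\
x_{k+1}=\operatorname{prox}_{s^2F_2}\big(x_{k+\frac12}-s^2\nabla F_1(x_{k+\frac12})\big),\\
g_k=s^{-2}(x_{k+\frac12}-x_{k+1}),\\
v_{k+1}=\dfrac{v_k-sg_k}{1+\alpha s}+\dfrac{s^2}{1+s}\,g_k.
\end{cases} \tag{5}$$
For a unique minimizer and the friction $\alpha=2-\frac{\sqrt2}2$ of [4, (42)], Theorems 7 and 9 of [4] give the factor $1-(2-\sqrt2)\sqrt\kappa+\mathcal O(\kappa)$ per iteration.

**Theorem 3.** *Let $\alpha>0$. There are $\kappa_0,C>0$ such that the following holds for $n\geqslant1$ and $0<\kappa\leqslant\kappa_0$. If $F=F_1+F_2$ satisfies $\mathcal G^2_1$ on $\mathbb R^n$ and has a unique minimizer, then for all $x_0\in\operatorname{dom}F$ and all $v_0$,*
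$$F(x_k)-F^*\leqslant CM_0\exp\Big(-\big[\delta+e^{-Cn}-C\sqrt\kappa\big]\sqrt\kappa\,k\Big),$$
*where $M_0=F(x_0)-F^*+\frac12\|v_0\|^2$.*

**Theorem 4.** *Let $\alpha>0$. There are $n_0,\kappa_0,c,C>0$ such that for $n\geqslant n_0$ and $0<\kappa\leqslant\kappa_0$, some $F\in\mathcal F_n(\kappa)$ with a unique minimizer and some $(x_0,v_0)$ give, with $F_2=0$,*
$$\forall k\geqslant0,\qquad F(x_k)-F^*\geqslant\frac12\exp\Big(-\big[\delta+C(e^{-cn}+\sqrt\kappa)\big]\sqrt\kappa\,k\Big).$$

So the factor in [4] is exact up to its $\mathcal O(\kappa)$ term, and a dimension of order $\log(1/\kappa)$ is necessary and sufficient for this. In each fixed dimension the scheme has a strictly better leading constant as $\kappa\to0$.

## 5 Proofs

We assume throughout that $F^*=0$.

### 5.1 Proof of Theorem 1

The dimension enters through the next lemma. It is a continuous analogue of Rankin's bound on pairwise obtuse vectors [12], proved with the standard trace inequality for matrices of low rank (see [1]).

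**Lemma 1.** *Let $I$ be a bounded interval, $u:I\to\mathbb R^n$ measurable, and $\varphi:\mathbb R\to[0,\infty)$ integrable. If $\langle u(t),u(\tau)\rangle\leqslant\varphi(t-\tau)$ for all $t,\tau\in I$, then*
$$\Big(\int_I\|u\|^2\Big)^2\leqslant2n\,|I|\,\varphi(0)\,\|\varphi\|_{L^1}.$$

*Proof.* Let $\Gamma(t,\tau)=\langle u(t),u(\tau)\rangle$, so that $|\Gamma|\leqslant\varphi(0)$. Since $\iint\Gamma=\|\int u\|^2\geqslant0$, we have $\iint|\Gamma|\leqslant2\iint\Gamma_+\leqslant2|I|\|\varphi\|_{L^1}$. The matrix $\Sigma=\int_Iuu^\top$ satisfies $(\operatorname{tr}\Sigma)^2\leqslant n\operatorname{tr}(\Sigma^2)=n\iint\Gamma^2$, which gives the result. □

**Step 1: the energy and its defect.** Let $x^*(t)$ be the projection of $x(t)$ onto $X^*$. It is locally Lipschitz, and firm nonexpansiveness gives $\langle\dot x^*,\dot x\rangle\geqslant\|\dot x^*\|^2$ almost everywhere. Set $r=x-x^*$, $f=F(x)$, $g=\nabla F(x)$ and
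$$H=f+\tfrac12\|\dot x\|^2,\qquad p=\tfrac12\|r\|^2,\qquad q=\langle r,\dot x\rangle,\qquad b=\langle g,r\rangle-f.$$
Growth gives $f\geqslant p$, and convexity gives $b\geqslant0$. Almost everywhere,
$$\dot H=-2\alpha(H-f),\qquad \dot p=q,\qquad \dot q=2H-3f-\alpha q-b-\langle\dot x^*,\dot x\rangle. \tag{6}$$
We use the energy of [4],
$$\mathcal E=H+\lambda q+\lambda(\alpha-\delta)p=f-a\lambda p+\tfrac12\|\dot x+\lambda r\|^2.$$
Since $a\lambda<\frac12$, we have $cH\leqslant\mathcal E\leqslant CH$. By (3) and (6),
$$\dot{\mathcal E}+\delta\mathcal E=-S,\qquad S:=(\lambda-\delta)(f-p)+\lambda b+\lambda\langle\dot x^*,\dot x\rangle. \tag{7}$$
All three terms of $S$ are nonnegative.

**Step 2: slow trajectories are almost obtuse.** Let $T\geqslant1/\delta$ and $\varepsilon=e^{-2\delta T}<\frac12$. Suppose that
$$e^{\delta T}\mathcal E(T)>(1-\varepsilon)\mathcal E(0). \tag{8}$$
Then $\mathcal E(0)>0$. The class is invariant under translations and under $F\mapsto\ell^{-2}F(\ell\,\cdot)$, so we may assume $x^*(0)=0$ and $\mathcal E(0)=1$. By (7),
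$$\tfrac12\leqslant e^{\delta t}\mathcal E(t)\leqslant1\ \text{ on }[0,T],\qquad\int_0^Te^{\delta t}S\,dt\leqslant\varepsilon. \tag{9}$$
The Cauchy–Schwarz inequality gives $\int_0^T\|\dot x^*\|\leqslant C\sqrt\varepsilon=Ce^{-\delta T}$. Hence, on $[0,T]$,
$$\|x^*\|\leqslant Ce^{-\delta T},\qquad \|x\|+\|\dot x\|\leqslant Ce^{-at},\qquad f\leqslant Ce^{-\delta t}.$$

Fix $\tau\leqslant T$ and let $W(t)=\langle\dot x(t)+\alpha r(t),\,x(\tau)-x^*(t)\rangle$. Convexity between $x(t)$ and $x(\tau)$ gives
$$\langle g(t),x(\tau)-x^*(t)\rangle\leqslant f(\tau)+b(t).$$
The derivative of $\dot x+\alpha r$ is $-g-\alpha\dot x^*$, so $\dot W\geqslant-f(\tau)-b-C\|\dot x^*\|$. Also $W(\tau)\leqslant Ce^{-\delta\tau}$. Integrating from $t$ to $\tau$, we get
$$W(t)\leqslant C(1+\tau-t)e^{-\delta\tau}\qquad(0\leqslant t\leqslant\tau).$$
The function $\psi(t)=\langle x(t),x(\tau)\rangle$ satisfies $|\dot\psi+\alpha\psi-W|\leqslant Ce^{-\delta T}$. Integrating from $0$ to $t$ with the factor $e^{\alpha t}$ gives
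$$\psi(t)\leqslant Ce^{-\alpha t-a\tau}+C(1+\tau-t)e^{-\delta\tau}.$$
If $t\geqslant T/2$, then $\alpha t\geqslant a\tau$, and the second term absorbs the first. Therefore $u(t)=e^{at}x(t)$ satisfies
$$\langle u(t),u(\tau)\rangle\leqslant C(1+|t-\tau|)e^{-a|t-\tau|}\qquad\text{for }t,\tau\in[T/2,T]. \tag{10}$$

**Step 3: a bound on $T$.** By (6),
$$2\alpha e^{\delta t}f=(e^{\delta t}H)'+(2\alpha-\delta)e^{\delta t}H.$$
By (9), $c\leqslant e^{\delta t}H\leqslant C$, so $\int_{T/2}^Te^{\delta t}f\geqslant cT-C$. Since $0\in X^*$, we have $f\leqslant\frac12\|x\|^2+CS$. Thus
$$\int_{T/2}^T\|u\|^2\geqslant cT-C.$$
Lemma 1 and (10) give $(cT-C)_+^2\leqslant CnT$, hence $T\leqslant Cn$.

Consequently, for a large enough constant $C_0$, (8) fails for every solution when $T=C_0n$. We apply this on consecutive intervals of length $T$. As $e^{\delta t}\mathcal E$ is nonincreasing, we obtain
$$\mathcal E(t)\leqslant2e^{-(\delta+\varepsilon/T)t}\mathcal E(0),\qquad\text{with }\varepsilon/T\geqslant e^{-Cn}. \tag{11}$$

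**Step 4: the Lipschitz constant.** Smoothness and convexity give $b\geqslant\frac\kappa2\|g\|^2$. Moreover $f\leqslant\|g\|\|r\|\leqslant\|g\|\sqrt{2f}$, so $b\geqslant\kappa f/4$. By (6) and (7), the energy $\tilde{\mathcal E}=\mathcal E+\frac{\lambda\kappa}{8\alpha}H$ satisfies
$$\dot{\tilde{\mathcal E}}+\delta\tilde{\mathcal E}\leqslant-\frac{\lambda\kappa(2\alpha-\delta)}{8\alpha}H\leqslant-c\kappa\tilde{\mathcal E}.$$
Hence $f(t)\leqslant CM_0e^{-(\delta+c\kappa)t}$. Taking the geometric mean of this bound and the bound on $f$ given by (11) proves the theorem. □

### 5.2 Proof of Theorem 3

Place the minimizer at $0$. Let $A=\frac{1-\alpha s^2}{1+s}$, which lies in $[\frac12,1)$ for small $s$. The scheme gives
$$x_{k+1}=x_k+s(v_k-sg_k),\qquad(1+\alpha s)v_{k+1}=v_k-sAg_k. \tag{12}$$
We use the standard proximal gradient inequality [4, Lemma 8]:
$$\forall y,\qquad F(x_{k+1})-F(y)\leqslant\langle g_k,x_{k+\frac12}-y\rangle-\tfrac{s^2}2\|g_k\|^2. \tag{13}$$

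**Step 1: a discrete form of (6).** Set $f_k=F(x_k)$, $p_k=\frac12\|x_k\|^2$ and
$$H_k=f_k+\frac{\|v_k\|^2}{2A},\qquad q_k=\langle x_k,v_k\rangle+\frac s2\|v_k\|^2,\qquad b_k=\langle g_k,x_{k+1}\rangle+\frac{s^2}2\|g_k\|^2-f_{k+1}.$$
Taking $y=0$ and $y=x_j$ in (13) gives
$$b_k\geqslant0,\qquad\langle g_k,x_j\rangle\leqslant f_j+b_k. \tag{14}$$
Now square the second equation of (12), divide by $2A$, and add (13) with $y=x_k$. Since $A\leqslant1$, we get $f_{k+1}+\frac{(1+\alpha s)^2}{2A}\|v_{k+1}\|^2\leqslant H_k$. Therefore
$$H_{k+1}-H_k\leqslant-2\alpha s(H_{k+1}-f_{k+1}). \tag{15}$$
In particular $x_k,x_{k+1},v_k,v_{k+1}$ and $sg_k$ are $\mathcal O(\sqrt{H_k})$, and $v_k-sg_k=v_{k+1}+\mathcal O(s\sqrt{H_k})$. It follows that
$$p_{k+1}-p_k=sq_{k+1}+\mathcal O(s^2H_k).$$
By (12) and polarization,
$$(1+\alpha s)\langle x_{k+1},v_{k+1}\rangle=q_k+\tfrac s2\big(\|v_k-sg_k\|^2-s^2\|g_k\|^2\big)-sA\big(b_k+f_{k+1}-\tfrac{s^2}2\|g_k\|^2\big).$$
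Since $1-A=\mathcal O(s)$, this gives
$$q_{k+1}-q_k=s\big(2H_{k+1}-3f_{k+1}-\alpha q_{k+1}-Ab_k\big)+\mathcal O(s^2H_k).$$

For small $s$, the energy $\mathcal E_k=H_k+\lambda q_k+\lambda(\alpha-\delta)p_k$ lies between $cH_k$ and $CH_k$. Put $t_k=ks$ and $E_k=e^{\delta t_k}\mathcal E_k$. The linear combination that gave (7) now gives, for some constant $C_1\geqslant1$,
$$E_{k+1}+se^{\delta t_k}S_k\leqslant(1+C_1s^2)E_k,\qquad S_k:=(\lambda-\delta)(f_{k+1}-p_{k+1})+\lambda Ab_k. \tag{16}$$

**Step 2: the obstruction.** Let $T=Ns\geqslant\max(1,1/\delta)$ with $N$ an integer, and let $\varepsilon=e^{-2\delta T}$. Assume that $C_1sT\leqslant\varepsilon$ and $E_N>(1-\varepsilon)E_0$. Normalize $E_0=1$. Since $(1+C_1s^2)^N\leqslant2$, (16) gives
$$\tfrac14\leqslant E_k\leqslant2\quad(k\leqslant N),\qquad s\sum_{k<N}e^{\delta t_k}S_k\leqslant3\varepsilon.$$
By (12), the vector $z_k=v_k+\frac\alpha{1+\alpha s}x_k$ satisfies $z_{k+1}-z_k=-s\frac{A+\alpha s}{1+\alpha s}g_k$. Summing (14) yields
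$$\langle z_k,x_j\rangle\leqslant C(1+t_j-t_k)e^{-\delta t_j}\qquad(k\leqslant j\leqslant N).$$
Also $x_{k+1}=e^{-\alpha s}x_k+sz_{k+1}+\mathcal O(s^2)$, so that
$$x_k=e^{-\alpha t_k}x_0+s\sum_{i=1}^ke^{-\alpha(t_k-t_i)}z_i+\mathcal O(s).$$
As $s\leqslant\varepsilon$, we conclude as before that $\langle x_k,x_j\rangle\leqslant C(1+t_j-t_k)e^{-\delta t_j}$ for $N/2\leqslant k\leqslant j\leqslant N$. Thus the inequality in (10) holds for the step function $u$ equal to $e^{at_k}x_k$ on $[t_k,t_{k+1})$, $N/2\leqslant k\leqslant N$.

Let $\hat H_k=e^{\delta t_k}H_k\in[c,C]$. For small $s$, (15) gives
$$2\alpha se^{\delta t_k}f_{k+1}\geqslant\hat H_{k+1}-\hat H_k+\alpha s\hat H_{k+1}.$$
Summing and using $f_{k+1}\leqslant p_{k+1}+CS_k$, we get $\int\|u\|^2\geqslant cT-C$. Lemma 1 then gives $T\leqslant Cn$.

**Step 3: conclusion.** Take $N=\lceil C_0n/s\rceil$ with $C_0$ a large constant, so that $\varepsilon/T\geqslant e^{-Cn}$.

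If $C_1sT\leqslant\varepsilon$, Step 2 gives $E_{k+N}\leqslant(1-\varepsilon)E_k$ for all $k$. With (16), this yields $E_k\leqslant Ce^{-\varepsilon t_k/T}E_0$.

Otherwise $\varepsilon/T<C_1s$, and (16) gives $E_k\leqslant e^{C_1st_k}E_0\leqslant e^{(2C_1s-\varepsilon/T)t_k}E_0$. The theorem follows in both cases. □

### 5.3 Sums of spirals and proof of Proposition 2

Let $\nu$ be a symmetric probability measure on $\mathbb R$ with finite variance. Call a function $M$ *Hermitian* if $M(-\omega)=\overline{M(\omega)}$. The Hermitian elements of $L^2(\nu)$ form a real Hilbert space $\mathcal H_\nu$. If $\nu$ has finite support, the dimension of $\mathcal H_\nu$ is the number of atoms.

For $M\in\mathcal H_\nu$, define the real quantities
$$K(u)=\int M(\omega)e^{i\omega u}\,d\nu(\omega),\qquad\beta_\pm=\tfrac12\big(K(0)\pm K'(0)\big).$$
We say that $(\nu,M)$ is *admissible* if $\beta_+>0$, $\beta_-\geqslant0$ and
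$$\forall u\in\mathbb R,\qquad K(u)\leqslant\beta_+e^u+\beta_-e^{-u}. \tag{17}$$
Let $y(\tau)\in\mathcal H_\nu$ be the function $\omega\mapsto e^{(-1+i\omega)\tau}$. Then $\|y(\tau)\|=e^{-\tau}$.

**Lemma 2.** *Let $(\nu,M)$ be admissible.*

1. *There is a continuous convex $G\geqslant\beta_+\|\cdot\|^2$ on $\mathcal H_\nu$ with $G(0)=0$, such that $G(y(\tau))=\beta_+e^{-2\tau}$ and $My(\tau)\in\partial G(y(\tau))$ for all $\tau\geqslant0$.*
2. *If $\kappa>0$ and $2(1-\kappa)\beta_+\geqslant1$, there is a convex $F\geqslant\frac12\|\cdot\|^2$ with $F(0)=0$ and a $\frac1\kappa$-Lipschitz gradient, such that $\nabla F\big((1+\kappa M)y(\tau)\big)=My(\tau)$ for all $\tau\geqslant0$.*

*Proof.* Define
$$G(y)=\max\Big\{\beta_+\|y\|^2,\ \sup_{\tau\geqslant0}\big[\langle My(\tau),y\rangle-\beta_-e^{-2\tau}\big]\Big\}.$$
The affine functions have bounded slopes and are nonpositive at $0$. So $G$ is continuous and $G(0)=0$. At the point $y(\tau')$, the affine function of index $\tau$ equals $e^{-\tau-\tau'}K(\tau-\tau')-\beta_-e^{-2\tau}$. By (17) this is at most $\beta_+e^{-2\tau'}$, with equality when $\tau=\tau'$. This proves the first point.

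Let $F(x)=\min_y\{G(y)+\frac1{2\kappa}\|x-y\|^2\}$ be the Moreau envelope. It is convex with a $\frac1\kappa$-Lipschitz gradient, and $\nabla F(y+\kappa g)=g$ whenever $g\in\partial G(y)$ [5]. Finally, $F(x)\geqslant\frac{\beta_+}{1+2\kappa\beta_+}\|x\|^2\geqslant\frac12\|x\|^2$. □

For $\theta>0$, the curve $x(t)=y(\theta t)$ satisfies $\ddot x+\alpha\dot x+m_\theta x=0$, where
$$m_\theta(\omega)=\theta(\alpha-\theta)+\theta^2\omega^2-i\theta(\alpha-2\theta)\omega.$$
If $M=m_\theta$ and $\nu$ has variance $V$, then
$$K(0)=\theta(\alpha-\theta)+\theta^2V,\qquad K'(0)=\theta(\alpha-2\theta)V. \tag{18}$$
For $V=w$, the definition of $w$ and (3) turn this into
$$2\beta_+=1+(1+w)(\lambda-\theta)(\theta-a),\qquad2\beta_-=(3w-1)\,\theta\,(\theta-a). \tag{19}$$

*Proof of Proposition 2.* Take $M=m_a$, and let $\nu$ have the centered Gaussian density $\varrho_0$ of variance $w$. By (19), $\beta_+=\frac12$ and $\beta_-=0$. Differentiating the characteristic function $e^{-wu^2/2}$ shows that $K$ equals
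$$K_0(u)=\Big(\frac{1+u}2-a^2w^2u^2\Big)e^{-wu^2/2}\leqslant\frac12e^u\,e^{-wu^2/2}. \tag{20}$$
So (17) holds. Apply the first point of Lemma 2 with $x(t)=y(at)$. □

### 5.4 Admissible measures with few atoms

When $\beta_-$ is small, (17) requires $K$ to be almost nonpositive on a long interval of negative $u$. The Gaussian tail of $K_0$ is too thin to keep its sign when the frequencies are truncated. We therefore give the density a corner at $0$. This creates a negative tail of order $u^{-2}$, which survives both truncation and sampling.

**Lemma 3.** *There are $\Omega,\eta,T_0,B>0$, depending only on $\alpha$, with the following property. For $T\geqslant T_0$ and $|V-w|\leqslant\eta$, there is a symmetric probability measure $\nu$ of variance $V$, carried by at most $\Omega T$ points of $J=[-2\Omega,2\Omega]$, such that $(\nu,M)$ is admissible for every Hermitian $M\in C^2(J)$ satisfying*
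$$\|M-m_a\|_{C^2(J)}\leqslant\eta\qquad\text{and}\qquad\min(\beta_+,\beta_-)\geqslant Be^{-T/4}.$$

*Proof.* Write $\hat\phi(u)=\int\phi(\xi)e^{i\xi u}d\xi$. Suppose that $\phi$ is continuous, is $C^2$ on each closed half-line, and decays rapidly together with its first two derivatives. Two integrations by parts give
$$-u^2\hat\phi(u)=\phi'(0^+)-\phi'(0^-)+\int_{\xi\neq0}\phi''(\xi)e^{i\xi u}d\xi. \tag{21}$$
In particular $u^2|\hat\phi(u)|\leqslant\mathcal N(\phi)$, where $\mathcal N(\phi):=|\phi'(0^+)-\phi'(0^-)|+\int_{\xi\neq0}|\phi''|$.

**Step 1: a density with strict margins.** The function $\varrho_1(\xi)=\frac{|\xi|}we^{-\xi^2/w}$ is a symmetric probability density of variance $w$. Let $K_1=\widehat{m_a\varrho_1}$. By (21) and the Riemann–Lebesgue lemma, $u^2K_1(u)\to-2a\lambda/w$ as $|u|\to\infty$. Fix $U$ such that $K_0(u)\leqslant0$ and $K_1(u)\leqslant-cu^{-2}$ for $|u|\geqslant U$.

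On $[-2U,2U]$ we have $\frac12e^u-K_0(u)\geqslant cu^2$ by (20). We also have $|\frac12e^u-K_1(u)|\leqslant Cu^2$ there, because $K_1(0)=K_1'(0)=\frac12$ by (19).

Fix a small $\gamma>0$ and set $\varrho=(1-\gamma)\varrho_0+\gamma\varrho_1$ and $K_*=\widehat{m_a\varrho}$. Then for some $c_0>0$,
$$\tfrac12e^u-K_*(u)\geqslant c_0u^2\quad(|u|\leqslant2U),\qquad K_*(u)\leqslant-c_0u^{-2}\quad(|u|\geqslant U). \tag{22}$$

**Step 2: truncation and sampling.** Let $\chi:\mathbb R\to[0,1]$ be smooth, even, supported in $[-1,1]$ and equal to $1$ near $0$. Set $\varrho_\Omega=\varrho\,\chi(\cdot/\Omega)$ and $\xi_j=2\pi j/T$ for $j\in\mathbb Z$.

Let $\nu$ give mass $\frac{2\pi}{TZ}\varrho_\Omega(\xi_j)$ to the point $\sigma\xi_j$. Here $Z,\sigma>0$ are chosen so that $\nu$ has mass $1$ and variance $V$. With $\phi(\xi)=M(\sigma\xi)\varrho_\Omega(\xi)$, we have
$$K(u)=\frac{2\pi}{TZ}\sum_j\phi(\xi_j)e^{i\sigma\xi_ju}.$$
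Let $\Omega\to\infty$, $T\to\infty$ and $\eta\to0$ independently. The following limits are uniform in $V$ and $M$.

- We have $Z\to1$ and $\sigma\to1$, and $K\to K_*$ in $C^2([-2U,2U])$. Indeed, replacing $M$ by $m_a$ costs $\mathcal O(\eta)$. What remains are Riemann sums of equicontinuous integrands dominated by a polynomial times a Gaussian. In particular $\beta_+\to\frac12$ and $\beta_-\to0$.
- We have $\mathcal N(\phi-m_a\varrho)\to0$. To see this, write
$$\phi-m_a\varrho=(M-m_a)(\sigma\cdot)\,\varrho_\Omega+\big(m_a(\sigma\cdot)-m_a\big)\varrho_\Omega+m_a(\varrho_\Omega-\varrho).$$
The three terms contribute $\mathcal O(\eta)$, $\mathcal O(|\sigma-1|)$ and $o(1)$.

Let $h=\beta_+e^u+\beta_-e^{-u}-K$ and $h_*=\frac12e^u-K_*$. We can now fix $\Omega\geqslant1$, $\eta>0$ and $T_0\geqslant\max(2,8U)$ such that, for all $T\geqslant T_0$,
$$\tfrac12\leqslant\sigma\leqslant2,\qquad|(h-h_*)''|\leqslant c_0\ \text{ on }[-2U,2U],\qquad\mathcal N(\phi-m_a\varrho)\leqslant c_0.$$
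The measure $\nu$ has at most $\Omega T/\pi+1\leqslant\Omega T$ atoms, all in $J$. Put $B=\eta+\max_J|m_a|$.

**Step 3: proof of (17).** We show that $h\geqslant0$ in three ranges.

For $|u|\leqslant2U$, note that $h-h_*$ and its derivative vanish at $0$. By (22), $h(u)\geqslant c_0u^2/2$.

For $2U\leqslant|u|\leqslant T/4$, we use Poisson summation, which applies because $\phi$ is continuous with compact support and $\hat\phi(u)=\mathcal O(u^{-2})$:
$$ZK(u)=\sum_{l\in\mathbb Z}\hat\phi(\sigma u+lT).$$
Every argument has modulus at least $U$. By (21) and (22), $\hat\phi\leqslant0$ at such points. Thus $K(u)\leqslant0$.

For $|u|\geqslant T/4$, we have $K(u)\leqslant B\leqslant\min(\beta_+,\beta_-)e^{|u|}$. □

### 5.5 Proofs of Theorems 2 and 4 and Corollary 1

Let $T=n/\Omega$. When $T\geqslant T_0$, take the measure of Lemma 3 with $V=w$. Then $\dim\mathcal H_\nu\leqslant n$. A function on $\mathcal H_\nu$ is extended to $\mathbb R^n$ by adding $\frac12\|\cdot\|^2$ in the remaining coordinates.

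*Proof of Theorem 2.* The case $\kappa=0$ follows from the case $\kappa=e^{-T/4}$, so let $\kappa>0$. Set $\epsilon=\kappa+e^{-T/4}$. By (4), it is enough to treat $\epsilon$ smaller than a constant. Define
$$\theta=a+C_2\epsilon,\qquad M=\frac{m_\theta}{1-\kappa m_\theta}.$$
For $\theta\leqslant a+1$ and small $\kappa$, we have $\|M-m_\theta\|_{C^2(J)}\leqslant C\kappa$. Hence $\beta_\pm$ differ from their values in (19) by at most $C\kappa$, with $C$ independent of $C_2$.

Both expressions in (19) have a positive derivative at $\theta=a$. Choosing first $C_2$ large and then $\epsilon$ small, we obtain $T\geqslant T_0$ and
$$\|M-m_a\|_{C^2(J)}\leqslant\eta,\qquad\min(\beta_+,\beta_-)\geqslant Be^{-T/4},\qquad2(1-\kappa)\beta_+\geqslant1. \tag{23}$$
Lemmas 2 and 3 provide $F\in\mathcal F_n(\kappa)$ with the unique minimizer $0$. Since $m_\theta(1+\kappa M)=M$, the curve $x(t)=(1+\kappa M)y(\theta t)$ solves (1). Moreover $x(0)\neq0$ and
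$$F(x(t))\geqslant\tfrac12\|x(0)\|^2e^{-2\theta t}.$$
Thus $\Delta_n(\alpha,\kappa)\leqslant\delta+2C_2\epsilon$.

For uniformity, note that $a$ and $w$ depend continuously on the friction. For $\alpha'$ near $\alpha$, apply Lemma 3 for $\alpha$ with $V=w(\alpha')$, and use $m_\theta$ and (19) for $\alpha'$. Then (23) holds with the same constants on a neighborhood of $\alpha$. Compactness concludes the proof. □

*Proof of Corollary 1.* The lower bound is Theorem 1 with $\alpha=2-\frac{\sqrt2}2$. For the upper bound, use Theorem 2 and $\delta\leqslant2-\sqrt2$ when $\alpha\in[\frac12,4]$, and use (4) otherwise. □

*Proof of Theorem 4.* Now set $\epsilon=s+e^{-T/4}$ and $\theta=a+C_2\epsilon$. With $z=\theta(-1+i\omega)$, define
$$\zeta=e^{sz},\qquad D=(1+\alpha s)\zeta-1,\qquad M=-\frac{(\zeta-1)D}{s^2\zeta(A+D)}.$$
For bounded $z$, the function $M$ extends analytically to $s=0$, with value $-z(z+\alpha)=m_\theta$. So $\|M-m_\theta\|_{C^2(J)}\leqslant Cs$. As above, (23) holds with $\kappa=s^2$ when $C_2$ is large and $\epsilon$ is small.

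Let $F$ be given by Lemma 2, and set
$$x_k=y(\theta sk)=\zeta^k,\qquad g_k=Mx_{k+1},\qquad v_k=s^{-1}(\zeta-1+s^2M\zeta)\,\zeta^k.$$
Then $x_k+sv_k=(1+\kappa M)x_{k+1}$, so $\nabla F(x_k+sv_k)=g_k$ and the first equation of (12) holds. The second equation reduces to $D(\zeta-1+s^2M\zeta)=-s^2AM\zeta$, which is the definition of $M$. These sequences are therefore generated by (5), and
$$F(x_k)\geqslant\tfrac12\|x_k\|^2=\tfrac12e^{-2\theta sk}.\qquad\square$$

### 5.6 Proof of Proposition 1

By (4) we may assume $0.63\leqslant\alpha\leqslant4$. Let $\nu$ be uniform on $\{-\omega,\omega\}$, with $\omega>0$ and $V=\omega^2\in[1,10]$. Then $\mathcal H_\nu$ is a plane. For any Hermitian $M$, condition (17) becomes
$$\beta_+\Phi(u)+\beta_-\Phi(-u)\geqslant0,\qquad\Phi(u)=e^u-R\cos(\omega u-\vartheta),$$
where $R=\sqrt{1+\omega^{-2}}$ and $\vartheta=\arctan(1/\omega)$.

**Step 1: a criterion for admissibility.** We have
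$$\Phi(u)=\frac{1+\omega^2}\omega\, e^u\int_0^ue^{-t}\sin(\omega t)\,dt,$$
so $\Phi\geqslant0$ on $[-\pi/\omega,\infty)$. Put $u_0=(2\pi-2\vartheta)/\omega$ and $u_1=(\frac{3\pi}2-\vartheta)/\omega$.

For $\pi/\omega\leqslant u\leqslant u_1$ we have $\cos(\omega u+\vartheta)\leqslant0$, hence $\Phi(-u)\geqslant0$. For $u\geqslant u_1$, the inequality $\Phi(u-u_0)\geqslant0$ gives $\Phi(-u)\geqslant-e^{u-u_0}$, while $\Phi(u)\geqslant e^u(1-Re^{-u_1})$.

Let $\xi=1/\omega\in[10^{-1/2},1]$. Using $\vartheta\leqslant\xi$ and $R\leqslant e^{\xi^2/2}$, we find
$$Re^{-u_1}\leqslant e^{\frac32\xi(\xi-\pi)}<0.27,\qquad\xi^2e^{-u_0}\leqslant\xi^2e^{2\xi^2-2\pi\xi}<0.018.$$
The two middle expressions are largest at $\xi=10^{-1/2}$ and at $\xi=(\pi-\sqrt{\pi^2-8})/4$, respectively. It follows that
$$\forall u\geqslant0,\qquad\Phi(-u)\geqslant-\rho_0\Phi(u),\qquad\text{where }\rho_0:=\frac{0.018}{0.73}V<\frac V{40}.$$
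Hence $(\nu,M)$ is admissible whenever $\beta_+>0$ and $\rho_0\leqslant\beta_-/\beta_+\leqslant1$.

**Step 2: choice of the parameters.** Define $\theta>0$ and $\alpha(V)$ by
$$4\theta^2=\frac{2(V-1)}{V(V+1)}+\frac1{20},\qquad\alpha(V)=2\theta+\frac{1-V/40}{2\theta V}.$$
Since $\alpha(1)>4$ and $\alpha(10)<0.63$, some $V\in[1,10]$ has $\alpha(V)=\alpha$. For $M=m_\theta$, (18) gives $\beta_+=\frac12$ and $\beta_-=V/80$. Also
$$4\theta^2\leqslant(2-\sqrt2)^2+\tfrac1{20}<0.63^2.$$
Increase $\theta$ slightly, keeping $\alpha$ and $V$ fixed. Since $2\theta<\alpha$, we get $2\beta_+=\theta(\alpha-\theta)(1+V)>1$, while $\rho_0<\beta_-/\beta_+<1$ and $2\theta<0.63$ still hold.

By continuity, for small $\kappa>0$ the function $M=m_\theta/(1-\kappa m_\theta)$ gives an admissible pair with $2(1-\kappa)\beta_+\geqslant1$. As in the proof of Theorem 2, we conclude that $\Delta_2(\alpha,\kappa)\leqslant2\theta<0.63$. □

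## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

[2] J.-F. Aujol, Ch. Dossal, H. Labarrière, and A. Rondepierre. Heavy Ball momentum for non-strongly convex optimization. arXiv:2403.06930, 2024.

[3] J.-F. Aujol, Ch. Dossal, and A. Rondepierre. Convergence rates of the Heavy-Ball method for quasi-strongly convex optimization. *SIAM Journal on Optimization*, 32, 2022.

[4] J.-F. Aujol, Ch. Dossal, and A. Rondepierre. Convergence rates of the Heavy-Ball method with Łojasiewicz property. Preprint, whose numbering we follow; published in *Mathematical Programming*, 198, 2023.

[5] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.

[6] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Mathematical Programming*, 2025.

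[7] I. Necoara, Y. Nesterov, and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Mathematical Programming*, 175, 2019.

[8] D. Pasechnyuk-Vilensky and M. Takáč. Two answers on heavy-ball dynamics. arXiv:2610.09912, 2026.

[9] D. Pasechnyuk-Vilensky and M. Takáč. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584, 2026.

[10] S. Pokutta and B. Stellato. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125, 2026.

[11] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4, 1964.

[12] R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association*, 2, 1955.

[13] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.
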